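# How Many Policy Gradients Does an Unseen LQR Task Need? Tight Dimension-Free Bounds for Meta-Learned Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning for the linear quadratic regulator (LQR) seeks controllers that adapt to an unseen task in a few policy gradient (PG) steps. We determine how many steps are needed, in the worst case over task families and dimensions. The learner knows the task distribution and observes exact costs and gradients of the new task, but not its states. Suppose that, on a ball containing all optimal gains, the task Hessians agree with a common metric up to a factor $\kappa>1$. Then locating the optimal gain within a fraction $\delta\le 1/2$ of the radius takes

$$\Theta\left(1+\frac{\log(1/\delta)}{\log\left(1+1/\sqrt{\kappa-1}\right)}\right)$$

steps, which is $\Theta(\sqrt\kappa\log(1/\delta))$ for $\kappa\ge2$. The upper bound is classical. Our contribution is the lower bound, which holds for every randomized rule, on single-input tasks that differ only in their state matrix and whose dimension grows with the number of steps. For small parameter heterogeneity $\epsilon$, the best worst-case bias after $k$ steps is $\epsilon^{\Theta(k+1)}$. Under cost heterogeneity alone, two gradients determine the optimal gain exactly.

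## 1 Introduction

Meta-learning uses experience on related tasks to shorten learning on a new one. In model-agnostic meta-learning (MAML) (Finn et al., 2017), this experience is stored in an initial policy, which is then fine-tuned by a few gradient steps. Later variants also learn a preconditioner or a whole update rule (Park and Oliva, 2019; Arnold et al., 2021).

LQR is the standard control problem on which such methods are analyzed. PG converges globally on a single task (Fazel et al., 2018), and the MAML objective has been studied by Molybog and Lavaei (2021), Musavi and Dullerud (2023) and Pan et al. (2025). Closest to this work, Toso et al. (2024) prove that MAML-LQR learns a stabilizing controller whose task-specific gaps are at most quadratic in the system and cost heterogeneity. Stamouli et al. (2025) obtain less conservative multitask bounds using closed-loop measures of heterogeneity. These gaps are measured before adaptation. They leave open how few steps adaptation can take, and how this number depends on the heterogeneity.

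Answering this question requires a lower bound against all adaptation rules. Known information-theoretic bounds for LQR are statistical (Tu and Recht, 2019; Simchowitz and Foster, 2020; Ziemann et al., 2022) and do not apply to exact gradients. Exact-oracle lower bounds are classical for convex quadratics (Nemirovski and Yudin, 1983), and now cover randomized methods (Dereziński et al., 2026; Shamir, 2026).

The bounds for quadratics do not transfer directly. The curvature of an LQR cost comes from a Lyapunov equation whose forcing term, the initial covariance, is shared by all tasks. By varying the feedback, a learner can probe the lagged state covariances, and these satisfy identities that can undo the curvature. We show that no use of this structure improves the worst-case order of complexity.

**Contributions:**

- We prove a lower bound for every randomized rule that queries exact costs and gradients, at every level of system heterogeneity (Theorem 1). To our knowledge, it is the first exact first-order oracle lower bound for LQR. For $k$ single-query steps, it needs state dimension $O(k^4)$ against deterministic rules and $e^{O(k\log k)}$ against randomized ones.
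- We determine the dimension-free adaptation complexity up to universal constants, for all $\kappa>1$ and $\delta\le1/2$ (Theorem 2). On the hard tasks, one *natural* PG step is exact, whereas $\Omega(\sqrt\kappa\log(1/\delta))$ ordinary gradient steps are necessary for $\kappa\ge2$.
- We separate the heterogeneity settings of Toso et al. (2024). Small system heterogeneity $\epsilon$ leaves a worst-case bias $\epsilon^{\Theta(k+1)}$ after $k$ steps. Cost heterogeneity of any size is removed by two queries (Theorem 3).

## 2 Few-Shot Adaptation for the LQR Problem

A task is a tuple $\mathcal T=(A,B,Q,R)$ with $(A,B)$ stabilizable, $Q,R\succ0$, and dimensions $n_x\ge n_u$. Its dynamics and cost are

$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=-Kx_t,\qquad J(K)=\mathbb E\sum_{t\ge0}\left(x_t^\top Qx_t+u_t^\top Ru_t\right).$$

The initial state has mean zero and covariance $\Omega\succ0$, common to all tasks. For stabilizing $K$, let $A_K=A-BK$ and define

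$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=\Omega+A_K\Sigma_KA_K^\top,$$

$$H_K=R+B^\top P_KB,\qquad E_K=RK-B^\top P_KA_K .$$

We use two identities of Fazel et al. (2018). For stabilizing $K$ and $K+\Delta$,

$$\nabla J(K)=2E_K\Sigma_K,\qquad J(K+\Delta)-J(K)=\operatorname{tr}\left(\Sigma_{K+\Delta}\left[2\Delta^\top E_K+\Delta^\top H_K\Delta\right]\right).\tag{1}$$

The optimal gain $K^\star$ is the unique stationary point. Unmarked norms are Euclidean or spectral. The constants $c,C>0$ are universal unless they carry a subscript.

### 2.1 Adaptation Rules

**Definition 1.** A *$k$-shot rule with batch size $m$* interacts with an unknown task for $k$ steps and then outputs a gain $\widehat K$. At each step it chooses at most $m$ gains. For each gain it receives $J(K)$ and $\nabla J(K)$, or a message that $K$ is not stabilizing. Its choices are arbitrary measurable functions of earlier answers and of a random seed. Unless stated otherwise, $m=1$.

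A rule may depend in any way on $\Omega$ and on the task family or distribution. This allows unlimited meta-training, including learned initializations, preconditioners and optimizers. A zeroth-order PG step built from $m$ cost evaluations is one step with batch size $m$.

### 2.2 Task Heterogeneity

We use two measures. The first follows Toso et al. (2024) and is suited to small heterogeneity.

**Definition 2.** A task is *within $\epsilon$* of a reference task $\bar{\mathcal T}$ if each of $A,B,Q,R$ is within $\epsilon$ of its counterpart. The reference is *$b$-regular* if its matrices $A,B,Q^{\pm1},R^{\pm1},\Omega^{\pm1}$ and $P_{K^\star}$ have norm at most $b$.

The second is a closed-loop measure that also describes large heterogeneity. It records the variation in curvature that remains after a shared preconditioner is applied.

**Definition 3.** A task family is *$\kappa$-heterogeneous* with respect to a gain $K_0$, a positive definite operator $\mathcal H$ on gains, and a radius $r>0$ if the following holds. Put $\|\Delta\|_{\mathcal H}^2=\langle\Delta,\mathcal H\Delta\rangle$ and $\mathcal K=\{K:\|K-K_0\|_{\mathcal H}\le r\}$. Every task is stabilized by all of $\mathcal K$, has $K^\star\in\mathcal K$, and satisfies $\mathcal H\preceq\nabla^2J\preceq\kappa\mathcal H$ on $\mathcal K$.

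Let $N(\kappa,\delta)$ be the least $k$ such that every such family, in every dimension, has a $k$-shot rule achieving $\|\widehat K-K^\star\|_{\mathcal H}\le\delta r$ with probability at least $2/3$ on each task.

## 3 Theoretical Guarantees

### 3.1 Lower Bound

Define

$$\Lambda_k(\epsilon)=\left(1+\frac{2^{18}}{\epsilon\min\{\epsilon,1\}}\right)^{2k}.$$

Numerical constants are not optimized.

**Theorem 1.** (System heterogeneity) *Let $\epsilon>0$, $0<r\le\min\{\epsilon,1\}/4$, $k\ge0$ and $m\ge1$. Consider single-input tasks with*

$$B=(1,0,\dots,0)^\top,\quad Q=\Omega=I,\quad R=1,\quad A\text{ nilpotent},\quad \|A\|\le\epsilon,\quad \|P_{K^\star}\|\le1+\epsilon^2,\quad \|K^\star\|=r.$$

*If $n_x\ge m(k+2)^{C(k+1)}$, there is a distribution on these tasks under which every $k$-shot rule with batch size $m$ satisfies, with probability at least $9/10$,*

$$\|\widehat K-K^\star\|\ge\frac{r}{\sqrt2\,\Lambda_k(\epsilon)},\qquad J(\widehat K)-J(K^\star)\ge\frac{r^2}{\Lambda_k(\epsilon)^2}.\tag{2}$$

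*If $n_x\ge Cm^2(k+1)^4$, then for every deterministic rule of this kind, (2) holds on at least one of these tasks.*

The hard tasks are feedforward disturbance rejection problems. Given a nilpotent $X\in\mathbb R^{d\times d}$ and $e\in\mathbb R^d$, let $\mathcal T(X,e)$ have state $(z,y)\in\mathbb R\times\mathbb R^d$, with $Q=\Omega=I$, $R=1$, and

$$z_{t+1}=u_t+e^\top y_t,\qquad y_{t+1}=Xy_t.$$

Write $K=(-\lambda,v^\top)$. This gain is stabilizing exactly when $|\lambda|<1$. The lagged covariances of $y$ are

$$\Gamma_n=\sum_{a,b\ge0,\ a-b=n}X^a(X^\top)^b,\qquad n\in\mathbb Z,$$

and only finitely many are nonzero.

**Lemma 1.** (Hard tasks) *For $\mathcal T(X,e)$, we have $K^\star=(0,e^\top/2)$, $J(K)-J(K^\star)\ge2\|K-K^\star\|^2$, and*

$$\nabla_vJ=\frac{4}{1-\lambda^2}\sum_{n\in\mathbb Z}\lambda^{|n|}\Gamma_n(v-e)+2\sum_{n\le0}\lambda^{|n|}\Gamma_ne.\tag{3}$$

*If $\|K\|,\|K^\star\|\le r\le1/4$, then $\|\nabla^2J(K)-4\operatorname{diag}(1,\Gamma_0)\|\le Cr\|\Gamma_0\|$.*

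If $\lambda$ were fixed at zero, the rule would have to solve a linear system in $\Gamma_0$. Since $\lambda$ is free, all the $\Gamma_n$ enter, and the usual Krylov argument fails. For example, the obvious way to realize a prescribed $\Gamma_0$ on a block of states uses $X^2=0$. In that case $\Gamma_0-\Gamma_1\Gamma_{-1}=I$, so an expression of degree two recovers $e$ at any conditioning. Our main lemma rules out all such shortcuts, including approximate ones.

**Lemma 2.** (No short identities) *For every $\epsilon>0$ and $k\ge0$, there are a nilpotent matrix $X_0$ and a unit vector $e_0$ such that $\|X_0^t\|\le\epsilon2^{-t}$ for $t\ge1$, and*

$$\|F(\Gamma)e_0\|\ge|F(0)|/\Lambda_k(\epsilon)$$

*for every real noncommutative polynomial $F$ of degree at most $k$ in the lagged covariances of $X_0$. Here $F(0)$ is the constant term. The matrix $X_0$ is block diagonal, with at most $(k+1)(2k+1)^k$ blocks, each of size at most $(k+1)^2$.*

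The proofs are in Appendices A.1–A.3. For Lemma 2, we build small linear networks, each of which reveals one coefficient of $F$ together with some coefficients of longer monomials. A suitable profile of edge weights lets us invert this triangular system at a cost exponential only in the length of the monomial. A Chebyshev coefficient bound then gives the rate. Theorem 1 follows by hiding many copies of $X_0$ under a random rotation.

**Remark 1.** At $K=0$, the first row of $P_K$ is $(1,0)$, so $E_K=-(0,e^\top)$. The natural gradient $\nabla J(K)\Sigma_K^{-1}$ therefore equals $-4K^\star$, and one natural PG step of size $1/4$ solves every hard task. Thus Theorem 1 also bounds the cost of simulating one natural gradient by ordinary gradients.

### 3.2 Adaptation Complexity

**Theorem 2.** (Tight complexity) *For all $\kappa>1$ and $0<\delta\le1/2$, with universal constants,*

$$N(\kappa,\delta)=\Theta\left(1+\frac{\log(1/\delta)}{\log\left(1+1/\sqrt{\kappa-1}\right)}\right).$$

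*The lower bound holds for any fixed batch size, on families that share $B,Q,R$ and $\Omega$.*

In the worst case, meta-training can thus improve on a shared preconditioner and classical gradient methods by at most a constant factor.

For Definition 2, let $\bar K$ be the optimal gain of the reference, and let $\bar H,\bar\Sigma$ be its matrices $H_{\bar K},\Sigma_{\bar K}$. Consider the inner loop

$$K_0=\bar K,\qquad K_{i+1}=K_i-\tfrac12\bar H^{-1}\nabla J(K_i)\bar\Sigma^{-1}.\tag{4}$$

This is the classical chord method. Its preconditioner has the factored form used by Park and Oliva (2019).

**Theorem 3.** (Bias after adaptation)

1. *(System and cost heterogeneity) If the reference is $b$-regular and $\epsilon\le c_b$, then for every task within $\epsilon$ of it, all iterates of (4) are stabilizing and*
$$J(K_k)-J(K^\star)\le n_u(C_b\epsilon)^{2k+2}.$$
2. *(System heterogeneity) Let $\epsilon\le1$ and $n_x\ge(k+2)^{C(k+1)}$. There are a $1$-regular single-input reference and a distribution of tasks within $\epsilon$ of it, differing only in $A$, under which every $k$-shot rule satisfies, with probability at least $9/10$,*
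$$J(\widehat K)-J(K^\star)\ge(c\epsilon)^{8k+2}.$$
3. *(Cost heterogeneity) For each stabilizable $(A,B)$ and each $\Omega\succ0$, one $2$-shot rule returns $K^\star$ exactly for all $Q,R\succ0$.*

Theorems 2 and 3 are proved in Appendices A.4 and A.5. At $k=0$, part 1 has the quadratic order found by Toso et al. (2024). For fixed $b\ge1$, small $\epsilon$ and $\delta\le\epsilon^3$, parts 1 and 2 show that reaching a gap of $n_u\delta$ takes $\Theta(\log(1/\delta)/\log(1/\epsilon))$ steps in the worst case. Part 3 shows that this dependence on accuracy comes from variation in the dynamics.

## 4 Conclusions and Future Work

We determined the dimension-free number of gradient steps needed to adapt to an unseen LQR task under Definition 3. With system heterogeneity, it has the same order as for smooth strongly convex minimization, even when the task distribution is known. Under cost heterogeneity, two queries suffice.

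Our lower bound is a worst-case statement, and its hard tasks are stabilizable but not controllable. Open questions include polynomial dimension against randomized rules, the exact exponent between $2k+2$ and $8k+2$ in Theorem 3, and the optimal total number of scalar cost evaluations.

## References

- S. Arnold, S. Iqbal, F. Sha. When MAML can adapt fast and how to assist when it cannot. *AISTATS*, 2021.
- A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.
- H. Bass, E. Connell, D. Wright. The Jacobian conjecture: reduction of degree and formal expansion of the inverse. *Bull. AMS*, 1982.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. *COLT*, 2026.
- M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
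- C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- I. Molybog, J. Lavaei. When does MAML objective have benign landscape? *CCTA*, 2021.
- N. Musavi, G. Dullerud. Convergence of gradient-based MAML in LQR. arXiv:2309.06588, 2023.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Pan, T. Li, Q. Zhu. Model-agnostic meta-policy optimization via zeroth-order estimation: a linear quadratic regulator perspective. arXiv:2503.00385, 2025.
- E. Park, J. Oliva. Meta-curvature. *NeurIPS*, 2019.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- C. Stamouli, L. Toso, A. Tsiamis, G. Pappas, J. Anderson. Policy gradient bounds in multitask LQR. arXiv:2509.19266, 2025.
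- L. Toso, D. Zhan, J. Anderson, H. Wang. Meta-learning linear quadratic regulators: a policy gradient MAML approach for model-free LQR. *L4DC*, 2024.
- P. Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Math. Program.*, 2010.
- S. Tu, B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. *COLT*, 2019.
- S. Wright. The method of path coefficients. *Ann. Math. Statist.*, 1934.
- I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni. How are policy gradient methods affected by the limits of control? arXiv:2206.06863, 2022.

## A Appendix

### A.1 Auxiliary Lemmas

**Proof of Lemma 1.** Let $P_y=\sum_{t\ge0}(X^\top)^t(I+ee^\top/2)X^t$. The identity

$$u^2+(u+e^\top y)^2=2(u+e^\top y/2)^2+(e^\top y)^2/2$$

shows that $\operatorname{diag}(1,P_y)$ solves the Riccati equation, with stabilizing gain $K^\star=(0,e^\top/2)$ and $H_{K^\star}=2$. By (1),

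$$J(K)-J(K^\star)=2\sum_t\mathbb E(u_t+e^\top y_t/2)^2\ge2\|K-K^\star\|^2 .$$

Solving $z_{t+1}=\lambda z_t-(v-e)^\top y_t$ gives $u_t+e^\top y_t/2=\lambda^{t+1}z_0-q_t^\top y_0$, where

$$q_t=\sum_{b\le t}\lambda^{t-b}(X^\top)^b(v-e)+\tfrac12(X^\top)^te .$$

Hence

$$J(K)=1+\operatorname{tr}\Gamma_0+\frac{2\lambda^2}{1-\lambda^2}+\Big[\tfrac12e^\top\Gamma_0e+2\sum_t\|q_t\|^2\Big].\tag{5}$$

Differentiating in $v$ and using $\sum_{t\ge\max(a,b)}\lambda^{2t-a-b}=\lambda^{|a-b|}/(1-\lambda^2)$ gives (3).

For the Hessian, let $\mathsf Lv=((X^\top)^tv)_{t\ge0}$ and let $\mathsf S$ be the right shift on square-summable sequences. Then $\mathsf L^*\mathsf L=\Gamma_0\succeq I$ and

$$(q_t)_t=(I-\lambda\mathsf S)^{-1}\mathsf L(v-e)+\tfrac12\mathsf Le .$$

The operator $(I-\lambda\mathsf S)^{-1}$ equals $I+O(r)$ and has bounded first and second derivatives. Also $\|v\|,\|e\|\le2r$. Thus the $vv$ block of the Hessian is $4\Gamma_0+O(r\|\Gamma_0\|)$, the mixed block is $O(r\|\Gamma_0\|)$, and the $\lambda\lambda$ entry is $4+O(r^2\|\Gamma_0\|)$. ∎

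The next lemma adapts the rotation argument of Chewi et al. (2024), in the form given by Shamir (2026).

**Lemma 3.** (Random rotation) *Let $h=km+1$, $d\ge2h$, and let $O$ be a uniformly random orthogonal $d\times d$ matrix. Run a $k$-shot rule with batch size $m$ on $\mathcal T(OXO^\top,Oe)$, and let $\widehat v$ be the vector part of its output. On an extension of the probability space, there are independent standard Gaussian vectors $\xi_1,\dots,\xi_h$ such that*

$$O^\top\widehat v=G(\Gamma)e+\sum_{i=1}^hG_i(\Gamma)\xi_i .$$

*Here $G,G_i$ are random polynomials in the lagged covariances of $X$, with $\deg G\le k$ and $G(0)=0$.*

*Proof.* Fix the seed. For a query $(-\lambda,\tilde v^\top)$, put $v=O^\top\tilde v$ and let $g$ be the vector (3), with $g=0$ if $|\lambda|\ge1$. The answer is determined by $\lambda$, $v$ and $Og$. In each step, reveal first the vectors $v$, one at a time, and then the vectors $Og$. Treat the output as a final query.

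At any moment, $O$ is known on the span $W$ of the vectors $v,g$ processed so far. By invariance of Haar measure and induction, its restriction to $W^\perp$ is conditionally a uniform isometry onto $(OW)^\perp$. The next vector $v$ therefore lies in $W+\mathbb Ru$, with $u$ conditionally uniform on the unit sphere of $W^\perp$. If $v\in W$, draw $u$ independently.

Define $\xi_i$ by multiplying $u$ by an independent $\chi$ variable with $\dim W^\perp$ degrees of freedom and adding an independent standard Gaussian vector in $W$. Given the past, $\xi_i$ is standard Gaussian, and $v\in W+\mathbb R\xi_i$. The added randomness reveals nothing further about $O$.

By (3), each step applies one more factor $\Gamma_n$ to the queried vectors and to $e$. Induction on the steps gives the stated form. ∎

We also use the classical Chebyshev–Markov bound on coefficients.

**Lemma 4.** *For $k\ge1$, there are $x_0,\dots,x_k\in[0,1]$ and reals $c_{ja}$ such that the coefficient of $x^j$ in any polynomial $f$ of degree at most $k$ is $\sum_ac_{ja}f(x_a)$, and*

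$$\sum_{j,a}|c_{ja}|x^j\le(1+2\sqrt x)^{2k}\qquad(x\ge0).$$

*Proof.* Take $x_a=(1-\cos(\pi a/k))/2$, and let $\sum_jc_{ja}x^j$ be the Lagrange basis polynomial of $x_a$. Its roots are nonnegative, so $(-1)^{j+a}c_{ja}\ge0$. The Chebyshev polynomial satisfies $T_k(1-2x_a)=(-1)^a$. Interpolating it gives

$$\sum_{j,a}|c_{ja}|x^j=T_k(1+2x)\le(\sqrt x+\sqrt{1+x})^{2k}\le(1+2\sqrt x)^{2k}.\qquad∎$$

### A.2 Proof of Lemma 2

For $k=0$, take $X_0=0$. Let $k\ge1$ and set

$$\eta=\epsilon/5,\qquad\gamma=\min\{\eta,1\}/32,\qquad w_n=\gamma^{|n|}(1+|n|)^4\quad(n\in\mathbb Z).$$

The ratio of two consecutive weights $w_n$, in either order, is at most $1/\gamma$.

**Step 1: Test networks.** For $t\ge0$, a *link of type $t$* has inner nodes $0,\dots,t$, an entry node and an exit node. It has the following directed edges:

- an edge $a\to a+1$ of weight $\gamma\phi(a+1)/\phi(a)$ for $0\le a<t$, where $\phi(a)=\left(\frac{1+a}{1+t-a}\right)^2$;
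- an edge of weight $s$ from node $0$ to the entry;
- an edge of weight $s$ from node $t$ to the exit.

A link of type $-t$ is the same graph with the names entry and exit exchanged. In both cases, the entry and the exit are sinks.

For a word $\tau=(t_1,\dots,t_j)$ of integers, join links of these types in order, identifying each exit with the next entry. Call the sinks $o_0,\dots,o_j$. The empty word gives one isolated node. Let $X_\tau(s)$ have as its $(u,u')$ entry the weight of the edge $u'\to u$. We identify nodes with basis vectors.

The graph is acyclic, so $X_\tau(s)$ is nilpotent. Split it as $U+V$, where $U$ contains the inner edges and $V$ the edges into sinks. Since $\phi(a+1)/\phi(a)\le16$, we have $\|U\|\le\min\{\eta,1\}/2$. Each row and column of $V$ has at most two nonzero entries, so $\|V\|\le2\eta$ for $0\le s\le\eta$. Sinks have no outgoing edges, so $X_\tau V=0$. For these $s$,

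$$\|X_\tau(s)^t\|=\|X_\tau(s)U^{t-1}\|\le\epsilon2^{-t}\qquad(t\ge1).\tag{6}$$

The underlying undirected graph is a path. We can therefore assign integer levels that increase by one along each directed edge. Put

$$\Psi=(I-X_\tau)^{-1}(I-X_\tau)^{-\top},\qquad \Gamma_n^\circ=\Gamma_n-\mathbf 1_{n=0}I.$$

Then $\Gamma_n^\circ(u,u')$ equals $(\Psi-I)(u,u')$ if $\operatorname{level}(u)-\operatorname{level}(u')=n$, and is zero otherwise.

Each entry $\Psi(u,u')$ is a sum, over common ancestors, of the product of the two path weights (Wright, 1934). A node counts as its own ancestor. In particular, off-diagonal entries vanish unless both nodes belong to one link. For inner nodes $a\le b$ of a link of type $t\ge0$,

$$\Psi(a,b)=\Psi(a,a)\gamma^{b-a}\frac{\phi(b)}{\phi(a)},\qquad1\le\Psi(a,a)\le\frac43,\tag{7}$$

and

$$\Psi(\mathrm{entry},a)=s\Psi(0,a),\qquad\Psi(a,\mathrm{exit})=s\Psi(a,t),\qquad\Psi(\mathrm{entry},\mathrm{exit})=s^2w_t .\tag{8}$$

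At a sink, the diagonal entry of $\Psi-I$ is a constant multiple of $s^2$. Thus each entry of $\Psi-I$ is a monomial in $s$, whose degree is the number of its two indices that are sinks.

**Step 2: What a test measures.** Let $\mathcal A$ be the algebra of finite real combinations of integer words under concatenation, with words longer than $k$ set to zero. Write $[t]$ for a one-letter word and $\|\cdot\|_1$ for the sum of absolute coefficients. Expand

$$F=\sum_{\nu}d_\nu\,\Gamma^\circ_{\nu_q}\cdots\Gamma^\circ_{\nu_1},\qquad \nu=(\nu_1,\dots,\nu_q),\quad q\le k,$$

and define a linear functional on $\mathcal A$ by $D(\nu)=d_\nu\prod_iw_{\nu_i}$. Setting every $\Gamma_n$ to zero sets $\Gamma_0^\circ=-1$ and all other $\Gamma_n^\circ=0$. Since $w_0=1$,

$$F(0)=D\Big(\sum_{i=0}^k(-1)^i[0]^i\Big).\tag{9}$$

A *crossing* of a link is a sequence $u_0,\dots,u_q$ from its entry to its exit whose other terms are inner nodes, with repetitions allowed. Its word $\nu$ lists the successive level differences. Its weight is $\prod_i(\Psi-I)(u_i,u_{i-1})/w_{\nu_i}$, evaluated at $s=1$.

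Let $\rho([t])$ be the sum of weight times word over all crossings of a link of type $t$. By (8), the one-step crossing contributes $[t]$. Hence

$$\rho([t])=[t]+\sum_{q\ge2}\rho_q(t),$$

where $\rho_q(t)$ contains words of length $q$, with letters of modulus at most $|t|+1$. Extend $\rho$ to a unital algebra endomorphism of $\mathcal A$.

For $\tau$ of length $j\le k$, evaluate $F$ on the lagged covariances of $X_\tau(s)$ and put $f_\tau(s)=o_j^\top F(\Gamma)o_0$. We claim that $f_\tau$ is a polynomial in $s^2$ of degree at most $k$, and that

$$\text{the coefficient of }s^{2j}\text{ in }f_\tau\text{ is }D(\rho(\tau)).\tag{10}$$

For $j=0$, we have $f_\tau=d_\emptyset$ and the claim holds. For $j\ge1$, expand the matrix products as sums over node sequences from $o_0$ to $o_j$ with at most $k$ steps. By Step 1, a sequence with $i$ intermediate visits to sinks has degree $2+2i\le2k$ in $s$.

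A sequence with nonzero contribution must visit each of $o_1,\dots,o_{j-1}$. Its degree is $2j$ exactly when these are its only intermediate visits to sinks, each made once. Such sequences are precisely the concatenations of one crossing of each link. This proves (10).

**Step 3: A bound uniform in the link type.** Fix $t\ge0$. For inner nodes, define the symmetric matrix $M(a,b)=\Psi(a,b)/w_{b-a}$. For $a\le b$ and $\ell=b-a$, (7) gives $M(a,b)\le\frac43\alpha^2\beta^2$, where

$$\alpha=\frac{1+b}{(1+a)(1+\ell)}\le\min\Big\{1,\ \frac1{1+a}+\frac1{1+\ell}\Big\},$$

$$\beta=\frac{1+t-a}{(1+t-b)(1+\ell)}\le\min\Big\{1,\ \frac1{1+t-b}+\frac1{1+\ell}\Big\}.$$

For fixed $a$, the sum of $\beta^2$ over $b\ge a$ is at most $4\sum_{i\ge1}i^{-2}<6.6$. The same bound holds for the sum of $\alpha^2$ over $a\le b$ with $b$ fixed. Every row sum of $M$ is therefore at most $18$.

Give inner node $a$ level $a$, so that the entry has level $1$ and the exit has level $t+1$. In a crossing with $q\ge2$ steps:

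- the first step, to $a$, has weight $\Psi(0,a)/w_{a-1}\le M(0,a)/\gamma$;
- an inner step from $a$ to $b$ has weight between $0$ and $M(a,b)$;
- the last step, from $a$, has weight $\Psi(a,t)/w_{t+1-a}\le M(a,t)/\gamma$.

With $L=(18/\gamma)^2$, we obtain

$$\|\rho_q(t)\|_1\le\gamma^{-2}(M^q)(0,t)\le\gamma^{-2}18^q\le L^{q-1}.\tag{11}$$

Reversing crossings gives the same bound for negative types, because $\Psi$ is symmetric and $w_{-n}=w_n$.

**Step 4: Inversion.** We use the classical tree expansion of a formal inverse (see Bass et al., 1982). Define a unital algebra endomorphism $\psi$ of $\mathcal A$ by

$$\psi([t])=[t]-\sum_{q\ge2}\psi(\rho_q(t)).$$

This is a valid recursion, because the length-$j$ part of the sum uses only shorter parts of the images of letters. It gives $\psi\circ\rho=\mathrm{id}$. The map $\rho-\mathrm{id}$ increases word length and is therefore nilpotent. Hence $\rho$ is invertible and $\rho\circ\psi=\mathrm{id}$.

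Let $n_j$ be the supremum over $t$ of the $\ell^1$ norm of the length-$j$ part of $\psi([t])$. Then $n_1=1$, and (11) gives

$$n_j\le\sum_{q\ge2}L^{q-1}\sum_{\substack{j_1+\dots+j_q=j\\ j_i\ge1}}n_{j_1}\cdots n_{j_q}\qquad(j\ge2).$$

By induction, $n_j/L^{j-1}$ is at most the number of rooted plane trees with $j$ leaves and no node having exactly one child. Such a tree has at most $2j-2$ edges. Summing Catalan numbers bounds their number by $4^{2j-2}$, so $n_j\le(16L)^{j-1}$. The same induction shows that letters in the length-$j$ part have modulus at most $|t|+j-1$.

Write

$$\psi\Big(\sum_{i=0}^k(-1)^i[0]^i\Big)=\sum_\tau\theta_\tau\tau .$$

The coefficients $\theta_\tau$ do not depend on $F$, and all letters that occur have modulus below $k$. An integer $j\ge1$ has $2^{j-1}$ compositions, so

$$\sum_{|\tau|=j}|\theta_\tau|\le(32L)^j\qquad(0\le j\le k).\tag{12}$$

By (9) and $\rho\circ\psi=\mathrm{id}$, we have $F(0)=\sum_\tau\theta_\tau D(\rho(\tau))$.

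**Step 5: The hard matrix.** Apply Lemma 4 to $x\mapsto f_\tau(\eta\sqrt x)$ and put $s_a=\eta\sqrt{x_a}$. By (10),

$$|F(0)|\le\sum_{\tau,a}\mu_{\tau a}|f_\tau(s_a)|,\qquad\mu_{\tau a}=|\theta_\tau|\,\eta^{-2|\tau|}\,|c_{|\tau|,a}| .$$

By (12) and Lemma 4, the total weight satisfies

$$\mu:=\sum_{\tau,a}\mu_{\tau a}\le\big(1+2\sqrt{32L}/\eta\big)^{2k}\le\Lambda_k(\epsilon).$$

Taking direct sums over the pairs with $\mu_{\tau a}>0$, set

$$X_0=\bigoplus_{\tau,a}X_\tau(s_a),\qquad e_0=\bigoplus_{\tau,a}\sqrt{\mu_{\tau a}/\mu}\;o_0 .$$

Then $\|e_0\|=1$, and Cauchy–Schwarz gives

$$\|F(\Gamma)e_0\|^2\ge\sum_{\tau,a}\frac{\mu_{\tau a}}\mu f_\tau(s_a)^2\ge\frac{F(0)^2}{\mu^2}.$$

The bounds on powers of $X_0$ follow from (6). Each word has length at most $k$ and letters of modulus below $k$, which gives the stated number and sizes of blocks. ∎

### A.3 Proof of Theorem 1

Every task below has the form $\mathcal T(X,e)$ with $\|X^t\|\le\epsilon2^{-t}$ for $t\ge1$ and $\|e\|=2r$. Thus $A$ is nilpotent, $\|A\|\le\epsilon$, $\|K^\star\|=r$, and

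$$I\preceq\Gamma_0\preceq(1+\epsilon^2/3)I,\qquad\|P_{K^\star}\|\le(1+2r^2)(1+\epsilon^2/3)\le1+\epsilon^2.\tag{13}$$

By Lemma 1, it suffices to prove the first inequality in (2).

**Randomized rules.** Let $p$ be the dimension of $X_0$, and put $h=km+1$ and $q=20hp$. The assumption on $n_x$ gives $d=n_x-1\ge pq$. Write $\mathbb R^d=\mathbb R^{p\times q}\oplus\mathbb R^{d-pq}$. Let $X$ act by left multiplication by $X_0$ on the first summand, and by zero on the second. Let $e=2re_0\iota^\top$, where $\iota\in\mathbb R^q$ is a fixed unit vector. The task distribution is that of $\mathcal T(OXO^\top,Oe)$, with $O$ uniformly random.

Apply Lemma 3. The rows of the matrix parts of $\xi_1,\dots,\xi_h$ span a uniformly random subspace $S\subset\mathbb R^q$ of dimension $hp$. Writing $\Pi$ for orthogonal projection, we have $\mathbb E\|\Pi_S\iota\|^2=1/20$. By Markov's inequality, $\|\Pi_{S^\perp}\iota\|^2\ge1/2$ with probability at least $9/10$.

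On this event, put $\zeta=\Pi_{S^\perp}\iota/\|\Pi_{S^\perp}\iota\|^2$. Define $\pi:\mathbb R^d\to\mathbb R^p$ by multiplying the matrix part on the right by $\zeta$. Then

$$\|\pi\|\le\sqrt2,\qquad\pi\xi_i=0,\qquad\pi e=2re_0,\qquad\pi X=X_0\pi,\qquad\pi X^\top=X_0^\top\pi .$$

Consequently,

$$\pi(O^\top\widehat v-e/2)=-r\,(1-2G)(\Gamma)\,e_0,$$

where $\Gamma$ now denotes the lagged covariances of $X_0$. The polynomial $1-2G$ has degree at most $k$ and constant term $1$. Lemma 2 holds for all such polynomials simultaneously, so

$$\|\widehat K-K^\star\|\ge\|O^\top\widehat v-e/2\|\ge\frac r{\sqrt2\,\Lambda_k(\epsilon)}.$$

**Deterministic rules.** We first simulate the rule, which works in $\mathbb R^d$, against the possibly larger virtual task $\mathcal T(X_0\oplus0_h,\,2re_0\oplus0)$. Maintain an isometry between the span of the rule's query and gradient vectors and a subspace of the virtual space. Extend it as follows:

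- map a new orthogonal direction in a query, or in the output, to an unused coordinate of the block $0_h$;
- map a new orthogonal direction in a virtual gradient to any new orthogonal direction in $\mathbb R^d$.

Compute answers from (3) and (5), but replace $\operatorname{tr}\Gamma_0$ by $d+\vartheta$, where the constant $\vartheta$ is specified below. By (3), the $X_0$ component of the virtual output $v_{\rm out}$ is $2rG(\Gamma)e_0$, with $\deg G\le k$ and $G(0)=0$. Lemma 2 gives $\|v_{\rm out}-e/2\|\ge r/\Lambda_k(\epsilon)$.

Now list all inner products among the virtual queries, gradients, output and $e$. For each stabilizing query, also list the bracketed term in (5) and its $\lambda$-derivative. This list has at most $N_0=Cm^2(k+1)^2$ entries, each a sum of contributions from the blocks. Multiplying all vectors in one block by $\sqrt\omega$ preserves (3) and multiplies that block's contributions by $\omega$.

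Keep the block $0_h$ unchanged. By Carathéodory's theorem for cones, we can retain and rescale at most $N_0$ other blocks without changing any entry of the list. These have total size at most $N_0(k+1)^2$. By (13), they contribute at most

$$\vartheta:=N_0(k+1)^2\epsilon^2/3$$

to $\operatorname{tr}(\Gamma_0-I)$. Note that $\vartheta$ does not depend on the simulation.

Add at most $2N_0(k+1)^2$ blocks $\begin{pmatrix}0&x\\0&0\end{pmatrix}$ with $0\le x\le\epsilon/2$, on which all our vectors vanish. Each contributes $x^2$, so we can make this trace exactly $\vartheta$. Pad with zeros to dimension $d$.

Since inner products are preserved, an orthogonal map sends the new query, gradient and output vectors to those seen by the rule. The rotated task reproduces every simulated answer. The rule therefore returns the same output, with error at least $r/\Lambda_k(\epsilon)$. ∎

### A.4 Proof of Theorem 2

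Put $\epsilon=\sqrt{\kappa-1}$.

**Lower bound.** By Lemma 1 and (13), the tasks constructed for Theorem 1 satisfy

$$(4-Cr\kappa)I\preceq\nabla^2J(K)\preceq(4+4\epsilon^2/3+Cr\kappa)I\qquad\text{for }\|K\|\le r.$$

For $r$ small enough in terms of $\kappa$, the lower scalar is positive and the ratio of the two scalars is at most $\kappa$. The family is then $\kappa$-heterogeneous, with $K_0=0$, $\mathcal H$ a multiple of the identity, and $\mathcal K=\{\|K\|\le r\}$.

If a $k$-shot rule succeeds with probability $2/3$ on each task, (2) forces

$$\Lambda_k(\epsilon)\ge\frac1{\sqrt2\,\delta}\ge\delta^{-1/2}.$$

In particular, $k\ge1$. By Bernoulli's inequality,

$$\Lambda_k(\epsilon)\le(1+2^{18}/\epsilon)^{4k}\le(1+1/\epsilon)^{2^{20}k}.$$

Hence $k\ge c\log(1/\delta)/\log(1+1/\epsilon)$. This argument applies to any fixed batch size.

**Upper bound.** Use the inner product defined by $\mathcal H$. On the convex set $\mathcal K$, each cost is $1$-strongly convex and $\kappa$-smooth.

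If $\kappa\le2$, projected gradient descent with step $2/(1+\kappa)$ contracts the distance to $K^\star$ by the factor

$$\frac{\kappa-1}{\kappa+1}=(1+2/\epsilon^2)^{-1}\le(1+1/\epsilon)^{-1},$$

which gives the claim.

For $\kappa>2$, we use the following result (Auslender and Teboulle, 2006; Tseng, 2010). For a convex $\kappa$-smooth function on a closed convex set, an accelerated method that starts at $K$ and queries $n$ gradients, all inside the set, attains a gap of at most $4\kappa\|K-K^\star\|_{\mathcal H}^2/n^2$. By strong convexity, $n=\lceil6\sqrt\kappa\rceil$ queries halve the distance to $K^\star$. Restarting $\lceil\log_2(1/\delta)\rceil$ times uses $O(\sqrt\kappa\log(1/\delta))$ queries. This gives the claim, since $\log(1+1/\epsilon)\le\sqrt{2/\kappa}$. ∎

### A.5 Proof of Theorem 3

**Part 1.** Let $\bar P$ be the Riccati solution of the reference. Regularity gives $I/b\preceq\bar P\preceq bI$ and $\|\bar K\|\le b^4$. The Lyapunov equation for $\bar P$ shows that every pair $(K,\mathcal T)$ within some distance $c_b$ of $(\bar K,\bar{\mathcal T})$ satisfies

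$$A_K^\top\bar PA_K\preceq\bar P-\frac{I}{2b},\qquad\text{hence}\qquad\|A_K^t\|\le b\Big(1-\frac1{2b^2}\Big)^{t/2}.$$

Differentiate the series for $P_K$ and $\Sigma_K$ term by term. On this neighborhood, these matrices, $\nabla J$, and their first two derivatives in $(K,\mathcal T)$ are bounded in spectral norm by constants depending only on $b$.

At $(\bar K,\bar{\mathcal T})$, (1) shows that the gradient vanishes and has $K$-derivative $\Delta\mapsto2\bar H\Delta\bar\Sigma$. The update map $\Phi$ in (4) therefore satisfies $\|\Phi(\bar K)-\bar K\|\le C'_b\epsilon$. On the ball $\|K-\bar K\|\le2C'_b\epsilon$, its derivative has norm at most $C''_b\epsilon$.

For small $\epsilon$, this ball lies in the neighborhood above and $C''_b\epsilon\le1/2$. Thus $\Phi$ is a contraction of the ball into itself. Its fixed point is stationary and so equals $K^\star$. Hence $\Delta=K_k-K^\star$ satisfies $\|\Delta\|\le2C'_b\epsilon(C''_b\epsilon)^k$. By (1),

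$$J(K_k)-J(K^\star)=\operatorname{tr}(\Sigma_{K_k}\Delta^\top H_{K^\star}\Delta)\le n_u(C_b\epsilon)^{2k+2}.$$

**Part 2.** The reference $\mathcal T(0,0)$ is $1$-regular. Apply Theorem 1 with $m=1$ and $r=\epsilon/4$. The gap is at least

$$\frac{\epsilon^2}{16}\left(1+2^{18}/\epsilon^2\right)^{-4k}\ge(c\epsilon)^{8k+2}.$$

**Part 3.** The map $K\mapsto\Sigma_K$ depends only on $(A,B,\Omega)$, so the rule knows it. The first query, at any stabilizing $K_0$, gives $E_{K_0}=\frac12\nabla J(K_0)\Sigma_{K_0}^{-1}$. By (1), the only remaining unknown in the function $J(\cdot)-J(K_0)$ is $H_{K_0}$, and it enters linearly.

Fix $V\in\mathbb R^{n_u\times n_x}$ of full row rank. After the known part is subtracted, the gradient at $K_0+sV$ is the image of $H_{K_0}$ under a known linear map

$$H\mapsto2sHV\Sigma_{K_0}+O(s^2\|H\|).$$

For a small $s>0$ that does not depend on $(Q,R)$, this gain is stabilizing and the map is injective. The second query thus determines $H_{K_0}$. The rule now knows $J$ and outputs its unique minimizer. ∎
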